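# A Short Proof That Fixed Transformers Are Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Andoni and Hsu (2026) proved that a transformer with frozen weights can reproduce every attention-only transformer of a given shape through a change of input embedding. The frozen weights can be sparse and binary, or random, and in either case they can be tied across layers. We derive all four statements, with no loss in embedding dimension, from one identity about a single layer: moving a matrix from the output of an attention layer to its input turns that layer into a fixed one. Applying the identity once per layer proves the sparse theorems. The random theorems follow by simulating the random transformer with the sparse one and inverting the resulting embedding.

## 1 Introduction

We give a short proof of the universality theorems of Liu, Andoni and Hsu [1]. They call a fixed transformer $R$ *universal* for a class if every target $T$ in the class has an embedding matrix $E$ with $R(XE)=T(X)$ for all inputs $X$ of all lengths. They construct sparse universal transformers and show that random transformers are universal, which gives a representational account of the experiments of Zhong and Andreas [2].

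Their proof expands both transformers into sums over all sequences of heads. It derives matrix equations for each sequence, shows inductively that these equations force equal attention and equal outputs, and then builds coordinates indexed by the sequences in which to solve them. Our proof needs neither the expansion nor the system of equations. We list the weights of a layer as the columns of one matrix, in a particular order, and take the layer whose list is $[I,0]$. A comparison of columns shows that this layer can replace any other.

**Our contributions.** One construction covers one head or many, tied or untied weights, and sparse or random parameters. Below, $H$ is the number of heads, $L$ the depth, $d$ the head dimension and $d_{\rm in}$ the input dimension.

- **Sparse universality from one identity.** Our fixed layer depends only on $H$, $d$ and the embedding dimension $m$. It simulates targets of any hidden width.

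  **Theorem 1.1** (Informal version of Theorem 3.1). *A single binary attention layer with $m$ nonzero weights, repeated $L$ times, is universal. It suffices to take $m=2Ld+d_{\rm in}$ for $H=1$ and $m=O(H^L(d+d_{\rm in}))$ for $H\ge2$.*

- **Random universality as a corollary.** The embedding that describes the sparse transformer to itself is a coordinate projection. This one observation replaces a separate simulation argument for random weights.

  **Theorem 1.2** (Informal version of Theorem 3.2). *At the same embedding dimension, almost every transformer and almost every looped transformer is universal.*

The identity also holds for gated MLPs of width $r$. As a by-product, the sparse gated construction of [1] can be weight-tied, and the factor $(2Hr)^L$ in its embedding dimension improves to $(Hr)^L$ when $Hr\ge2$ (Theorem 3.3).

### 1.1 Related work

**Universal transformers.** The model and the four universality theorems are due to [1], and we know of no other proof. The shortest route to all four in that paper uses three lemmas on head sequences (A.5–A.7), a construction with two families of coordinates and a different shift rule for each (C.1), and a stacked linear system (B.1, D.1).

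We use none of these results, but we borrow three ideas from [1]. The first is to store products of target weights in the embedding and shift them into place; for $H=1$, our layer is essentially the shift in their Lemma A.4. The second is to show that a determinant is a nonzero polynomial by evaluating it at a sparse construction. The third is to build the embedding backward from the output, as they do for gated MLPs in their Appendix E.

That appendix is the closest argument to ours. It matches linear probes of two hidden states under rank conditions, and deleting its MLPs would give a proof without head sequences for untied weights. Its sparse parameters change from layer to layer, so it does not give the looped theorems. The new step here is to interleave the value columns of the heads, so that their positions do not depend on the remaining depth. One layer then works at every depth, and its entire hidden state is known exactly. This removes the probes and the separate looped construction.

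**Automata and sequences.** Splitting a sequence by the residue of the index is standard for automatic and regular sequences [3, 4], and our indexing is the usual array layout of an $H$-ary heap. Our encoding is analogous to the map from a weighted automaton to the final coalgebra of behaviors [5], which is the identity on the final coalgebra itself. The proof requires none of this theory.

**Looped and random networks.** Saunshi et al. [6] and Xie et al. [7] simulate untied transformers by looped ones whose weights depend on the target. Hsu and Lai [8] show that soft prompts make a random attention layer approximate Hölder functions. Here the weights are independent of the target and the simulation is exact.

## 2 Preliminaries

**Notation.** Fix positive integers $H,L,d_{\rm in},d,m$, and write $[k]=\{1,\dots,k\}$. Square brackets around a list of matrices denote horizontal concatenation. Let $e_1,\dots,e_m$ be the columns of $I_m$, let $e_i:=0$ for $i>m$, and let $J_s:=[e_1,\dots,e_s]$. If $C$ has at most $m$ columns, $\operatorname{pad}(C):=[C,0]$ has exactly $m$ columns. Softmax acts on rows.

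### 2.1 Standard transformer

A *layer* $F$ of width $w$ consists of matrices $Q^h,K^h\in\mathbb R^{w\times d}$ and $V^h\in\mathbb R^{w\times w}$ for $h\in[H]$. For any $n$, it maps $X\in\mathbb R^{n\times w}$ to
$$
F(X):=\sum_{h=1}^H\operatorname{softmax}\big((XQ^h)(XK^h)^\top\big)\,XV^h .
$$
A *network* $G$ of width $w$ consists of layers $F_1,\dots,F_L$ of width $w$ and an unembedding $U\in\mathbb R^{w\times d_{\rm in}}$. It computes
$$
X^0:=X,\qquad X^l:=F_l(X^{l-1}),\qquad G(X):=X^LU .
$$
It is *looped* if all its layers have the same parameters.

**Transformer class.** The class $\mathrm{TF}_{H,L,d_{\rm in},d}$ of [1] consists of the networks of width $d_{\rm in}$ with $U=I$ whose value matrices factor as $W_VW_O$ through dimension $d$. We never need this factorization.

### 2.2 Universal transformer

**Definition 2.1** (Universal transformer [1]). A network $R$ of width $m$ is *universal* if for each $T\in\mathrm{TF}_{H,L,d_{\rm in},d}$ there is an $E\in\mathbb R^{d_{\rm in}\times m}$ such that
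$$
R(XE)=T(X)\qquad\text{for all } n\in\mathbb N \text{ and } X\in\mathbb R^{n\times d_{\rm in}}.
$$

## 3 Constructing universal transformers

Define $s_L:=d_{\rm in}$ and $s_{l-1}:=2Hd+Hs_l$ for $l=L,\dots,1$. The largest of these numbers is
$$
N:=s_0=2Hd\,(1+H+\dots+H^{L-1})+H^Ld_{\rm in}.
$$
The theorems of [1] assume $m\ge\overline m$, where $\overline m=N$ for $H\ge2$ and $\overline m=(L+1)\max\{2d,d_{\rm in}\}\ge N$ for $H=1$. It therefore suffices to treat $m\ge N$.

### 3.1 Fixed sparse universal transformer

**Theorem 3.1** (Sparse universal transformer). *For every $m\ge N$ there is a looped universal network $\mathrm{UT}$ of width $m$ with all parameters in $\{0,1\}$. The matrices of its layer contain $m$ ones in total, and its unembedding contains $d_{\rm in}\le m$ ones.*

A looped network is a special case of an untied one, so this contains both Theorems 3.1 and 3.2 of [1].

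**Proof sketch.** We define a fixed layer $S$ and an operation $C\mapsto F^*C$ such that
$$
F(X)\operatorname{pad}(C)=S\big(X\operatorname{pad}(F^*C)\big).
$$
Start with the target's unembedding and move it backward through the layers. Each layer it crosses becomes $S$, and the matrix that reaches the input is the embedding. Appendix A gives the full proof.

**Construction.** For a layer $F$ of width $w$ and a matrix $C=[c_1,\dots,c_s]\in\mathbb R^{w\times s}$, define the $w\times(2Hd+Hs)$ matrix
$$
F^*C:=\big[\,Q^1,K^1,\dots,Q^H,K^H\ \big|\ V^1c_1,\dots,V^Hc_1\ \big|\ \cdots\ \big|\ V^1c_s,\dots,V^Hc_s\,\big].\tag{1}
$$
The matrix $F^*I_w$ lists each column of each parameter of $F$ exactly once. We may therefore define a layer $S=(R_Q^h,R_K^h,R_V^h)_{h\in[H]}$ of width $m$ by
$$
S^*I_m=[I_m,0].\tag{2}
$$
Explicitly, $[R_Q^1,R_K^1,\dots,R_Q^H,R_K^H]=J_{2Hd}$ and $R_V^he_j=e_{2Hd+(j-1)H+h}$. Let $\mathrm{UT}$ consist of $L$ copies of $S$ and the unembedding $J_{d_{\rm in}}$.

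In words, $S$ reads its queries and keys from the first $2Hd$ coordinates of a token and deals the remaining coordinates to the heads in turn. For $H=2$ and $d=1$, it reads $x_1,\dots,x_4$, and the two value vectors are $(x_5,x_7,\dots)$ and $(x_6,x_8,\dots)$, padded with zeros.

Finally, the *code* of a network $G=(F_1,\dots,F_L;U)$ of width $w$ is given by
$$
C_L:=U,\qquad C_{l-1}:=F_l^*C_l,\qquad \operatorname{code}(G):=C_0.\tag{3}
$$
The matrix $C_l$ has $s_l$ columns, so $\operatorname{code}(G)\in\mathbb R^{w\times N}$. The embedding for a target $T$ is $\operatorname{pad}(\operatorname{code}(T))$.

### 3.2 Random universal transformer

**Theorem 3.2** (Random universal transformer). *Let $m\ge N$, and let $R$ be an untied or a looped network of width $m$. Suppose its parameter matrices, including the unembedding, are drawn independently from absolutely continuous distributions, with each shared matrix drawn once in the looped case. Then $R$ is universal with probability $1$.*

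This contains Theorems 3.3 and 3.4 of [1].

**Proof sketch.** Since $\mathrm{UT}$ simulates networks of any width, it simulates $R$. Hence $R(XE)=T(X)$ whenever $E\operatorname{code}(R)=\operatorname{code}(T)$. This equation is solvable if $\operatorname{code}(R)$ has full column rank, which holds almost surely because $\operatorname{code}(\mathrm{UT})=J_N$. Appendix B gives the full proof.

The proofs use only that each attention matrix is a function of the queries and keys. As in [1], both theorems therefore also hold under a common attention mask, such as the causal mask.

### 3.3 Beyond attention-only

Fix an entrywise activation $\sigma$. A *gated MLP* with $r$ hidden units is a map
$$
M(X)=[\sigma(XW_g)\odot XW_u]\,W_d,\qquad W_g,W_u\in\mathbb R^{w\times r},\quad W_d\in\mathbb R^{r\times w},
$$
where $\odot$ is the entrywise product. A *gated network* applies such a map after each attention layer. Define $t_L:=d_{\rm in}$ and $t_{l-1}:=2Hd+Hr(1+t_l)$.

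**Theorem 3.3** (Sparse looped transformer with gated MLPs). *For every $m\ge t_0$ there is a looped gated network of width $m$, with $rt_1$ hidden units, that is universal for gated networks of width $d_{\rm in}$ with $r$ hidden units per MLP. Each of its parameter matrices is binary and has at most $m$ ones.*

For $Hr\ge2$ we have $t_0=O\big((Hr)^L(d+d_{\rm in})\big)$. Theorem E.2 of [1] uses untied weights and dimension $O\big((2Hr)^L(d+d_{\rm in})\big)$. The proof, in Appendix C, treats each hidden unit as a head with a diagonal attention matrix. Theorems 3.1 and 3.2 do not depend on it.

## 4 Conclusion and future work

The sparse and random universality theorems, looped or not, follow from a single identity for the layer (2). We have not revisited the attention-matching lower bound of [1], or its extensions to residual connections and to random gated MLPs. It would be interesting to find a similar identity for looped networks with residual connections, where the skip path applies an identity matrix that we are not free to choose.

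## References

[1] J. Liu, A. Andoni and D. Hsu. Fixed universal transformers. arXiv:2605.31423, 2026.

[2] Z. Zhong and J. Andreas. Algorithmic capabilities of random transformers. *NeurIPS*, 2024.

[3] J.-P. Allouche and J. Shallit. The ring of $k$-regular sequences. *Theoretical Computer Science* 98, 1992.

[4] C. Kupke and J. Rutten. On the final coalgebra of automatic sequences. In *Logic and Program Semantics*, LNCS 7230, 149–164, 2012.

[5] F. Bonchi, M. Bonsangue, M. Boreale, J. Rutten and A. Silva. A coalgebraic perspective on linear weighted automata. *Information and Computation* 211, 2012.

[6] N. Saunshi, N. Dikkala, Z. Li, S. Kumar and S. J. Reddi. Reasoning with latent thoughts: On the power of looped transformers. arXiv:2502.17416, 2025.

[7] Q. Xie, F. Niu, J. He, H. Qiu, Q. Zheng, X. Wu, B. Chong and T. He. Expressivity gains and frozen-KV bottlenecks in looped transformers. arXiv:2612.12433, 2026.

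[8] A. Hsu and R. Lai. Training-free universal approximation by prompting random transformers. arXiv:2608.09558, 2026.

[9] B. S. Mityagin. The zero set of a real analytic function. *Mathematical Notes* 107, 2020.

## A Proof of Theorem 3.1 (sparse universal transformer)

**Lemma A.1** (One layer). *Let $F$ be a layer of any width $w$, and let $C\in\mathbb R^{w\times s}$ with $2Hd+Hs\le m$. Then for all $n$ and all $X\in\mathbb R^{n\times w}$,*
$$
S\big(X\operatorname{pad}(F^*C)\big)=F(X)\operatorname{pad}(C).
$$

*Proof.* Put $D:=\operatorname{pad}(C)$ and $E:=\operatorname{pad}(F^*C)$. By (1), appending zero columns to $C$ only appends zero columns to $F^*C$. Together with (2), this gives an equality of $w\times(2Hd+Hm)$ matrices,
$$
F^*D=[E,0]=E\,(S^*I_m).
$$
Comparing columns, we obtain $Q^h=ER_Q^h$, $K^h=ER_K^h$ and $V^hD=ER_V^h$ for every $h$. Hence
$$
S(XE)=\sum_{h=1}^H\operatorname{softmax}\big((XQ^h)(XK^h)^\top\big)\,XV^hD=F(X)D.\qquad\blacksquare
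$$

*Proof of Theorem 3.1.* Let $G$ be a network of any width, with states $X^l$ and matrices $C_l$ as in (3). Since $2Hd+Hs_l=s_{l-1}\le m$, Lemma A.1 shows that $S$ maps $X^{l-1}\operatorname{pad}(C_{l-1})$ to $X^l\operatorname{pad}(C_l)$ for each $l\in[L]$. So $L$ applications of $S$ map $X\operatorname{pad}(C_0)$ to $X^L\operatorname{pad}(U)$, and multiplying by $J_{d_{\rm in}}$ gives $X^LU$. That is,
$$
\mathrm{UT}\big(X\operatorname{pad}(\operatorname{code}(G))\big)=G(X)\qquad\text{for every network }G\text{ and every input }X.\tag{4}
$$
Taking $G=T$ proves universality. By (2), the layer $S$ is binary with exactly $m$ ones, and $J_{d_{\rm in}}$ is binary with $d_{\rm in}$ ones. $\blacksquare$

## B Proof of Theorem 3.2 (random universal transformer)

We use one standard fact: the zero set of a nonzero real polynomial on $\mathbb R^k$ has Lebesgue measure zero (see, e.g., [9]).

*Proof.* By (1), $S^*J_s$ consists of the first $2Hd+Hs$ columns of $S^*I_m=[I_m,0]$. Thus $S^*J_{s_l}=J_{s_{l-1}}$ for each $l\in[L]$, and (3) gives $\operatorname{code}(\mathrm{UT})=J_N$.

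Let $P:=\operatorname{code}(R)\in\mathbb R^{m\times N}$. By (1) and (3), $\det(P^\top P)$ is a polynomial in the parameters of $R$. It equals $1$ at $R=\mathrm{UT}$, which belongs to both the looped and the untied parameter space. The joint law of the parameters is absolutely continuous, so $P^\top P$ is invertible with probability $1$. This event does not depend on the target.

On this event, given any target $T$, set $E:=\operatorname{code}(T)(P^\top P)^{-1}P^\top$, so that $EP=\operatorname{code}(T)$. Applying (4) to $R$ and then to $T$ gives, for every input $X$,
$$
R(XE)=\mathrm{UT}\big(XE\operatorname{pad}(P)\big)=\mathrm{UT}\big(X\operatorname{pad}(\operatorname{code}(T))\big)=T(X).\qquad\blacksquare
$$

## C Proof of Theorem 3.3 (gated MLPs)

As in [1, Appendix E], the target's output coefficients travel through the linear branch of the gate.

*Proof.* Expand a gated MLP in the usual way as a sum over its hidden units:
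$$
M(X)=\sum_{i=1}^r\operatorname{diag}\big(\sigma(Xg_i)\big)\,XV^i,\qquad g_i:=W_g[:,i],\quad V^i:=W_u[:,i]\,W_d[i,:].
$$
For any map of this form, with $V^i$ of any rank, define
$$
M^*C:=\big[\,g_1,\dots,g_r\ \big|\ V^1c_1,\dots,V^rc_1\ \big|\ \cdots\ \big|\ V^1c_s,\dots,V^rc_s\,\big].
$$
Let $B$ be the map of this form, of width $m$, with $B^*I_m=[I_m,0]$. Explicitly,
$$
B(Z)=\sum_{\substack{i\in[r],\ j\ge1\\ jr+i\le m}}\big[\sigma(Ze_i)\odot Ze_{jr+i}\big]\,e_j^\top .
$$
This is a gated MLP with one hidden unit for each pair $(i,j)$. Each unit contributes a single $1$ to each of the three weight matrices.

Suppose $C$ has $s$ columns and $r+rs\le m$. Put $D:=\operatorname{pad}(C)$ and $E:=\operatorname{pad}(M^*C)$. As in Lemma A.1, $M^*D=[E,0]=E\,(B^*I_m)$. Comparing columns shows that, on input $XE$, the map $B$ has gate inputs $Xg_i$ and values $XV^iD$. Therefore
$$
B\big(X\operatorname{pad}(M^*C)\big)=M(X)\operatorname{pad}(C).\tag{5}
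$$

For a target with blocks $F_1,M_1,\dots,F_L,M_L$ and unembedding $U$, set $C_L:=U$ and $C_{l-1}:=F_l^*(M_l^*C_l)$. Then $C_l$ has $t_l$ columns, and $r+rt_l\le t_{l-1}\le m$. Let $X^l$ be the target's state after $M_l$. By Lemma A.1 and (5), $B\circ S$ maps $X^{l-1}\operatorname{pad}(C_{l-1})$ to $X^l\operatorname{pad}(C_l)$. Hence $L$ copies of $B\circ S$, with embedding $\operatorname{pad}(C_0)$ and unembedding $J_{d_{\rm in}}$, reproduce the target.

In this simulation every input to $B$ is zero beyond column $r+rt_1$, so the units with $j>t_1$ output zero. Deleting them leaves $rt_1\le m$ hidden units. $\blacksquare$
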